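# High-Multiplicity Strip Packing Is PSPACE-Complete in Strips of Width Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the strip packing problem with items given by types and demands, the demands being written in binary. A successful exact method for strip packing is a Benders' decomposition, whose master chooses the horizontal positions of the items and whose slave looks for the vertical ones. If the strip width is polynomially bounded, the master is an integer program of polynomial size for any demands. We prove that the slave and the packing problem itself are then PSPACE-complete. This holds already for a strip of width four and 39 item types with heights written in binary, a case in which the master is solvable in polynomial time. Width four is the exact threshold, because in narrower strips the slave is always feasible. PSPACE-completeness also holds, for an unbounded number of types, when the strip width and all item dimensions are written in unary. In that case heights one and two suffice for the slave. The results for strip packing also hold for its relaxation by horizontal slicing, that is, for parallel task scheduling. Unless NP = PSPACE, no exact integer programming model for strip packing can be built in time polynomial in the dimensions, the number of types and the logarithms of the demands.

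**Keywords:** strip packing, high multiplicity, Benders' decomposition, parallel task scheduling, PSPACE-completeness.

## 1 Introduction

An instance of the high-multiplicity *Strip Packing Problem* (SPP) consists of a strip width $W$, a target height $H$, and $d$ item types. Type $j$ has width $w_j$, height $h_j$ and demand $b_j$, all positive integers. The question is whether $b_j$ copies of every type $j$ fit in a $W\times H$ rectangle, without overlap or rotation. Throughout the paper, the demands and $H$ are written in binary.

This is the natural format for cutting applications, where a few shapes are ordered in large quantities. In one dimension, large demands cause no essential difficulty. The cutting stock problem stays in NP (Eisenbrand and Shmonin 2006), and it is polynomial for a fixed number of types (Goemans and Rothvoss 2020). It also has an arc-flow model in which the demands appear only as right-hand sides (Valério de Carvalho 1999).

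In two dimensions, Côté, Dell'Amico and Iori (2014) obtained an effective exact algorithm from the following three problems, which we state with demands. The first two are relaxations of the SPP.

**Definition 1** *In the* Bin Packing Problem with Contiguity Constraints *(1CBP), every item of type $j$ must receive $h_j$ consecutive rows out of $H$, so that the items in any row have total width at most $W$.*

**Definition 2** *In problem* $P|cont|C_{\max}$, *every item of type $j$ must receive $w_j$ consecutive columns out of $W$, so that the items in any column have total height at most $H$.*

**Definition 3** *In problem $y$-check, a $P|cont|C_{\max}$ solution is given by the numbers $x_{jp}$ of items of type $j$ whose leftmost column is $p$. The question is whether some SPP solution uses exactly these horizontal positions.*

Their algorithm is a Benders' decomposition with $P|cont|C_{\max}$ as the master and $y$-check as the slave. Its exact version treats each copy of an item separately. They also tried grouping identical items into integer variables, which found the optimum of the long-open instance cgcut03. Their cuts are not valid for these variables, however, so the grouped version is only a heuristic.

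This raises two questions. Can the grouped master be completed to an exact method of comparable size? And is the master easier than the SPP in a provable sense? The second question cannot be settled by NP-completeness, because all four problems are NP-complete when the items are listed one by one. Under standard assumptions, we answer the first question negatively and the second positively.

### 1.1 Main Contributions

For $W$ written in unary we obtain the classification in Table 1. Each entry holds for each of the three problems SPP, 1CBP and $y$-check. The master is in NP in every cell.

**Table 1:** Complexity of the SPP, the 1CBP and $y$-check with demands written in binary.

| strip width | heights in unary | heights in binary |
|---|---|---|
| $W\le 3$ | in NP | in NP |
| any fixed $W\ge 4$ | in NP | **PSPACE-complete** |
| part of the input, in unary | **PSPACE-complete** | **PSPACE-complete** |

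The upper bounds follow from standard arguments. Our contributions are the following:

- we prove that all three problems are PSPACE-complete for $W=4$ and 39 item types with binary heights, where the master is polynomial (Theorem 1);
- we prove that the SPP and the 1CBP are PSPACE-complete when $W$ and all item dimensions are unary and $d$ is part of the input (Theorem 2);
- we prove that in this second setting $y$-check is PSPACE-complete even if every height is 1 or 2 (Theorem 3);
- we deduce that in both settings the SPP has no exact *mixed integer linear program* (MILP) constructible in polynomial time, unless NP = PSPACE (Corollary 1).

## 2 The Decomposition with Identical Items

### 2.1 Notation

Columns are numbered $1,\dots,W$ and rows $1,\dots,H$. *Level* $y$ is the line between rows $y$ and $y+1$. Coordinates may be assumed integer, because rounding them down preserves feasibility.

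A *schedule* gives every item of type $j$ a set of $h_j$ consecutive rows and a set of $w_j$ columns, not necessarily consecutive, so that no cell is used twice. Every packing is a schedule. A schedule exists if and only if the 1CBP is feasible: process the items by increasing first row, and give each one any columns that are free in that row. Thus the 1CBP is the problem of scheduling parallel tasks on $W$ machines.

### 2.2 The Master Problem

With identical items grouped, the master asks for a solution of

$$\sum_{p=1}^{W-w_j+1}x_{jp}=b_j\qquad j=1,\dots,d,\tag{1}$$

$$\sum_{j=1}^d\ \sum_{p:\ p\le q<p+w_j}h_jx_{jp}\le H\qquad q=1,\dots,W,\tag{2}$$

in non-negative integers. There are at most $dW$ variables. Hence the master is in NP for unary $W$. For fixed $W$ and $d$ it is polynomial, because integer programming in fixed dimension is polynomial (Lenstra 1983).

### 2.3 Upper Bounds on the Complexity

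**Lemma 1** *Let $W\in\{3,4\}$. The columns in any schedule can be reassigned so that every item of width $W-1$ covers columns $2,\dots,W-1$.*

**Proof** No two such items share a row, so we treat them from the bottom up. Suppose the current one misses a column $q\notin\{1,W\}$. If it is the first one, exchange columns $q$ and 1 throughout. Otherwise the previous one covers $q$ and some $q'\in\{1,W\}$. Exchange the contents of $q$ and $q'$ above that previous item. □

**Proposition 1** *For $W\le3$, $y$-check is always feasible, and the SPP, the 1CBP and the master have the same answer.*

**Proof** The case $W\le2$ is immediate, so let $W=3$. Given a master solution, put the items of width 3 at the bottom, followed by those in columns $\{1,2\}$. Put the items in columns $\{2,3\}$ at the top. The free part of each column is now an interval, and by (2) it holds the remaining items of that column. So a master solution gives a packing, and a packing is a schedule. By Lemma 1, a schedule gives a master solution. □

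**Proposition 2** *The SPP, the 1CBP and $y$-check are in PSPACE for unary $W$. They are in NP for fixed $W$ and unary heights.*

**Proof** Build a solution from the bottom up. A state records, for each column, how many rows are already occupied from the current row on. A move either passes to the next row or starts an item on an admissible set of free columns. Solutions correspond to closed walks from the zero state with $H$ row moves and with the prescribed number of starts for each type. For $y$-check, the starts are counted by type and position.

Such a walk can be guessed in polynomial space using binary counters, and NPSPACE = PSPACE (Savitch 1970). For fixed $W$ and unary heights the state graph has polynomial size. The arc multiplicities of the walk are then a certificate: by Euler's theorem it suffices to check the counts, flow conservation, and that the support is connected and contains the zero state. □

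### 2.4 Prior Work

For items listed one by one, Du and Leung (1989) showed that parallel task scheduling is pseudo-polynomial on three machines and strongly NP-hard on five. Proposition 1 is essentially their canonical schedule; see also Błądek et al. (2015). Henning et al. (2020) proved strong NP-hardness for four machines, with or without contiguity.

That paper is the closest to our Section 3. We take from it the pattern of nine item families, the exchange argument of Lemma 1, and the use of counting identities to fix the order of the items. In their instances each repetition of the pattern leaves a gap for a 3-PARTITION triple, and the number of types grows with the number of repetitions. We force exponentially many repetitions with a constant number of types, and we make each repetition pass the state of a computation to the next.

Problem $y$-check is also known as dynamic storage allocation. Stockmeyer proved it NP-complete for heights 1 and 2 (the proof appears in Buchsbaum et al. 2006), and Côté et al. (2014) gave another proof of strong NP-completeness.

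For high-multiplicity strip packing with fixed $d$, Price (2014) gave a polynomial algorithm with additive error $(d-1)\max_jh_j$. Koutecký and Zink (2020) proved NP-hardness of several scheduling problems with few job types. Hardness beyond NP is known for periodic integer programs (Orlin 1981), and for tilings with explicit adjacency rules (see, e.g., Gottesman and Irani 2013). Pak and Yang (2013) simulate such rules by rectangles, but inside a region with a specially shaped boundary. To our knowledge, no hardness beyond NP was known for our three problems in strips of polynomially bounded width.

## 3 Strips of Width Four

Four columns leave no room to write a configuration along a row. We store it instead in the *number* of small items placed between two wide ones, in the spirit of counter machines (Minsky 1967).

### 3.1 A Machine with Linear Steps

A *ring machine* has a cyclic program of $\ell$ instructions, a cyclic memory of $m$ bits, and an accumulator bit $a$. In one step, the current instruction $o$ changes $a$ and the current memory bit $c$ into $(a',c')$. Then both cycles advance by one position. The instructions are:

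- $o=0$ (*skip*): $(a',c')=(a,c)$;
- $o=1$ (*and*): $(a',c')=(ac,c)$;
- $o=2$ (*store*): $(a',c')=(1,1-a)$;
- $o=3$ (*test*): the machine stops unless $(a,c)=(1,0)$, in which case $(a',c')=(a,c)$.

Thus 13 triples $(o,a,c)$ allow a step.

We encode a state as a pair of integers. The first is the program in base 4. The second is $a$ plus twice the memory in base 2. In both cycles the current position is the least significant digit. The machine moves from state $Y$ to $X$ if and only if

$$Y=(o,\ a+2c)+(4u,\ 4v),\qquad X=(4^{\ell-1}o,\ a'+2^mc')+(u,\ 2v)\tag{3}$$

for one of the 13 triples and some integers $u,v\ge0$.

**Lemma 2** *Given a ring machine, an initial state $X_0$ and an integer $\tau\ge1$ in binary, it is PSPACE-hard to decide whether the machine performs $\tau$ steps without stopping.*

**Proof** Take a deterministic polynomial-space Turing machine that always halts, and an input. Encode configurations by $s$ bits, so that the first bit is 1 exactly in rejecting configurations. Let halting configurations be their own successors. The successor function has a NAND circuit of polynomial size. Hence, with auxiliary memory bits, a configuration can be replaced by its successor through polynomially many assignments $z:=\mathrm{NAND}(x,y)$.

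Starting from $a=1$, such an assignment is performed by *and* at $x$, *and* at $y$ and *store* at $z$, which restores $a=1$. After the last assignment we *test* the first bit. We devote a whole revolution of the memory to each of these instructions, by padding with *skip*. With $\tau=\ell\,2^s$, the ring machine performs $\tau$ steps if and only if the input is not rejected. □

### 3.2 The Items

Set
$$T=\tau+1,\qquad K=4^\ell+2^{m+1}+T,\qquad N=TK.$$
We first give the heights as integer vectors over the 16 unit vectors
$$\sigma_1,\dots,\sigma_6,\ \lambda,\ \mu,\ \mu',\ \nu,\ \nu',\ \xi_1,\ \xi_2,\ \eta_1,\ \eta_2,\ \omega .$$
The same symbols denote the coordinate functions. For a pair $X=(x,x')$ we write $X\xi=x\xi_1+x'\xi_2$, and similarly $X\eta$.

Table 2 lists the 39 types with their intended columns. The width of an item is the number of columns listed, except that chips have width 1. Only $y$-check is told these columns.

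**Table 2:** The items for $W=4$.

| type | columns | height | demand |
|---|---|---|---|
| $A$ | 1,2,3 | $\sigma_3$ | $T+1$ |
| $B$ | 2,3,4 | $\sigma_1$ | $T+1$ |
| $C$ | 2,3 | $\sigma_2$ | $T+1$ |
| $D$ | 1,2 | $\sigma_4+\sigma_5$ | $T$ |
| $E$ | 3,4 | $\sigma_5+\sigma_6$ | $T$ |
| $\gamma$ | 2 | $\sigma_6$ | $T$ |
| $\delta$ | 3 | $\sigma_4$ | $T$ |
| $\alpha^\circ$ | 1 | $\sigma_1+\sigma_2+K\nu+X_0\xi+\omega$ | 1 |
| $\alpha$ | 1 | $\sigma_1+\sigma_2+\sigma_6-\lambda-K\mu+K\nu+K\nu'+\omega$ | $T-1$ |
| $\alpha^*$ | 1 | see below | 1 |
| $\beta$ | 4 | $\sigma_2+\sigma_3+\sigma_4-K\mu'+K\nu+K\nu'$ | $T$ |
| $\beta^*$ | 4 | see below | 1 |
| 4 chips of the first kind | 2 or 3 | $\nu,\ \ \nu+\xi_1,\ \ \nu+\xi_2,\ \ \nu+\omega$ | $N$ each per column |
| 4 chips of the second kind | 2 or 3 | $\nu',\ \ \nu'+\eta_1,\ \ \nu'+\eta_2,\ \ \nu'-\omega$ | $N$ each per column |
| 13 selectors | 1 | $\lambda+(o,a+2c)\eta+(4^{\ell-1}o,\,a'+2^mc')\xi$ | $N$ each |
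| 3 left rules | 1 | $\mu,\ \ \mu+4\eta_1+\xi_1,\ \ \mu+4\eta_2+2\xi_2$ | $N$ each |
| 3 right rules | 4 | $\mu',\ \ \mu'+\xi_1+\eta_1,\ \ \mu'+\xi_2+\eta_2$ | $N$ each |

The items intended for column 2 have the same sum as those intended for column 3, namely
$$\mathbf H=(T+1)(\sigma_1+\sigma_2+\sigma_3)+T(\sigma_4+\sigma_5+\sigma_6)+N(4\nu+4\nu'+\xi_1+\xi_2+\eta_1+\eta_2).$$
We define $\alpha^*$ and $\beta^*$ so that columns 1 and 4 also sum to $\mathbf H$. We need only the following facts about them:

- $\alpha^*$ has $\sigma$-part $\sigma_1+\sigma_2+\sigma_6$, and has $\nu=3N$, $\nu'>0$, $\omega=-T$ and $\mu'=0$;
- $\beta^*$ has $\sigma$-part $\sigma_2+\sigma_3$, and has $\nu=\nu'=3N$ and $\omega=\lambda=\mu=0$.

We call $\alpha^\circ,\alpha,\alpha^*$ the *$\alpha$-items* and $\beta,\beta^*$ the *$\beta$-items*. Items of types $A,\dots,E$ are *wide*.

To obtain integers, let $M$ be the sum of the maximum norms of all items, counted with their demands. Read each vector as a list of signed digits in base $2M+1$, with $\sigma_1$ most significant and $\omega$ least significant. The first non-zero coordinate of each item is positive, so all heights are positive. Let $H$ be the value of $\mathbf H$. All these numbers are computable in polynomial time. Representations with digits in $[-M,M]$ are unique, so

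$$\text{two sets of items with equal total height have equal vector sums.}\tag{4}$$

The columns in Table 2 form a master solution in which every column has load exactly $H$. In particular, the total area is $4H$.

### 3.3 From a Computation to a Packing

**Lemma 3** *If the machine performs $\tau$ steps, there is a packing of height $H$ that uses the columns of Table 2.*

**Proof** Let $X_0,\dots,X_{T-1}$ be the successive states. We form groups of items of width 1, and denote a group and its sum by the same letter. For $0\le k<T$:

- $P_k$ consists of $K$ chips of the first kind, with sum $K\nu+X_k\xi+(k+1)\omega$;
- $Q_{k+1}$ consists of $K$ chips of the second kind, with sum $K\nu'+X_k\eta-(k+1)\omega$;
- $R_k$ consists of one $\beta$, and of $K$ right rules with sum $K\mu'+X_k\xi+X_k\eta$;
- $L_0$ is the item $\alpha^\circ$. For $k\ge1$, $L_k$ consists of one $\alpha$, one selector and $K$ left rules. The selector and the rules are chosen by (3) to have sum $\lambda+K\mu+X_{k-1}\eta+X_k\xi$.

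The value of $K$ is large enough for these choices. The chip groups are formed once for column 2 and once for column 3. No chip, selector or rule type is used more than $N$ times in a column. Let $P_T$ consist of the unused chips of one column. Let $L_T$ consist of $\alpha^*$ and the unused selectors and left rules. Let $R_T$ consist of $\beta^*$ and the unused right rules.

Fill the columns from the bottom as follows.

| column | first | then, for $k=1,\dots,T$ |
|---|---|---|
| 1 | $L_0\ A$ | $D\ L_k\ A$ |
| 2 | $B\ C\ P_0\ A$ | $D\ \gamma\ Q_k\ B\ C\ P_k\ A$ |
| 3 | $B\ C\ P_0\ A$ | $\delta\ Q_k\ E\ B\ C\ P_k\ A$ |
| 4 | $B\ R_0$ | $E\ B\ R_k$ |

The heights satisfy $D+\gamma=\delta+E$ and $L_0=B+C+P_0$, and also
$$L_k=\gamma+Q_k+B+C+P_k\quad(0<k<T),\qquad R_k=C+P_k+A+\delta+Q_{k+1}\quad(0\le k<T).$$
By induction from the bottom, every wide item other than the last $A$ starts at the same level in all its columns. So does the last $A$, because it ends at level $H$ in each of them. □

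### 3.4 From a Schedule to a Computation

Suppose now that a schedule of height $H$ exists. It has no empty cell, so by (4) every column has vector sum $\mathbf H$. Again by (4), the items below an item $J$ have the same vector sum $s(J)$ in each column of $J$.

We say that some items *exhaust* a linear function $f$ in a column if their $f$-values sum to $f(\mathbf H)$. If $f$ is non-negative on all items, that column then contains no other item with $f>0$.

**Lemma 4** *The columns can be reassigned so that columns 1 and 4 contain exactly the items intended for them.*

**Proof** By Lemma 1, we may assume that every $A$ and every $B$ covers columns 2 and 3. They exhaust $\sigma_1+\sigma_3$ there, so all $\alpha$- and $\beta$-items lie in columns 1 and 4.

The functions $\sigma_2$, $\nu+\nu'$ and $\sigma_4-\sigma_5+\sigma_6$ are non-negative on all items. Over the $\alpha$- and $\beta$-items, each of them sums to twice its value on $\mathbf H$. Hence columns 1 and 4 contain no $C$, no chip, no $\gamma$ and no $\delta$.

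Exchanging these two columns if necessary, let $\alpha^*$ lie in column 1. Every item that can still lie in column 4 has $\omega\ge0$, and $\omega(\mathbf H)=0$. So all $\alpha$-items lie in column 1.

There they exhaust $\sigma_1$, $\sigma_2$ and $\sigma_6$, which excludes $B$, $E$ and the $\beta$-items from column 1. The $\beta$-items therefore lie in column 4. They exhaust $\sigma_3$ and $\sigma_4$ there, which excludes $A$ and $D$. It follows that every $A$ uses column 1 and every $B$ uses column 4. Both columns need $\sigma_5=T$, so every $D$ uses column 1 and every $E$ uses column 4.

Finally, $\lambda+\mu$ vanishes on $\mathbf H$ and is negative only on $\alpha$-items. So no selector or left rule lies outside column 1. The same argument with $\mu'$ puts the right rules in column 4. □

**Lemma 5** *After possibly turning the schedule upside down, the wide items occur from the bottom in the order*
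$$B_0,\ C_0,\ A_0,\ \{D_1,E_1\},\ B_1,\ C_1,\ A_1,\ \dots,\ \{D_T,E_T\},\ B_T,\ C_T,\ A_T,$$
*where no order is claimed between $D_k$ and $E_k$. Moreover, $\alpha^\circ$ is below $A_0$ and $\beta^*$ is above $B_T$.*

**Proof** By Lemma 4, any two wide items share a column, except possibly a $D$ and an $E$. For a wide item $J$ and a wide type $F$, let $n_F$ be the number of items of type $F$ below $J$.

Let $(\sigma_i,F)$ be one of the pairs
$$(\sigma_1,B),\ (\sigma_2,C),\ (\sigma_3,A),\ (\sigma_4,D),\ (\sigma_5,D),\ (\sigma_5,E),\ (\sigma_6,E).$$
In each case $\sigma_i(F)=1$, and the demand of $F$ is $\sigma_i(\mathbf H)$. If $J$ shares a column with every item of type $F$, then
$$\sigma_i(s(J))=n_F.\tag{5}$$
Indeed, $\sigma_i$ never decreases along a column. The items of type $F$ below $J$ therefore give $\sigma_i(s(J))\ge n_F$, and the remaining ones give $\sigma_i(\mathbf H-s(J))\ge\sigma_i(\mathbf H)-n_F$.

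Every item in column 1 has $\sigma_1=\sigma_2$, and all except $\alpha^\circ$ have $\sigma_1=\sigma_6$. Every item in column 4 has $\sigma_2=\sigma_3$, and all except $\beta^*$ have $\sigma_3=\sigma_4$. Together with (5), this gives

$$n_B=n_C\ \text{ at every } A \text{ and } D,\qquad n_A=n_C\ \text{ at every } B \text{ and } E,\tag{6}$$

$$n_D=n_E\ \text{ at every } A,\ B \text{ and } C,\tag{7}$$

$$n_D=n_B-[\alpha^\circ\text{ is below}]\ \text{ at every } A,\qquad n_D=n_A-[\beta^*\text{ is below}]\ \text{ at every } B.\tag{8}$$

Here a bracket equals 1 if its condition holds, and 0 otherwise.

The items of types $A$, $B$ and $C$ cut the schedule into parts. By (7), each part contains equally many items $D$ and $E$. Applying (6) to a $D$ and an $E$ in the same part gives
$$n_A=n_B\ \text{ at every } D.\tag{9}$$

Consider the word formed by the items $A$ and $B$, read from the bottom. By (8) no $D$ lies below its first letter. By (9), $n_D$ then stays 0 until the other letter first appears. If the word starts with $A$, then (8) at the first $B$ shows that $\beta^*$ is below every $B$. This cannot hold both for the schedule and for its upside-down copy. So we may assume that the word starts with $B$.

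Now (8) at the first $A$ shows that the word starts with $BA$, and that $\alpha^\circ$ is below this $A$. Thus $n_D=n_B-1$ at every $A$.

Suppose that the word starts with $(BA)^{k+1}$, where $k<T$. If the next letter were $A$, it would have $n_D=k$. By (9), the next $B$ would then have $n_D=k$ and $n_A\ge k+2$, contrary to (8). So the next letter is $B$, and it has $n_D\le k+1$.

By (9), the next $A$ has the same value of $n_D$ as this $B$. It also has $n_D=n_B-1\ge k+1$. Hence this value is $k+1$, and the word starts with $(BA)^{k+2}$. By (8), $\beta^*$ is not below this $B$.

By induction the word is $(BA)^{T+1}$, and $\beta^*$ is above the last $B$. The positions of the items $C$, $D$ and $E$ follow from (6)–(8). □

**Lemma 6** *If a schedule of height $H$ exists, then the machine performs $\tau$ steps.*

**Proof** Take a schedule as in Lemmas 4 and 5. Between $A_{k-1}$ and $B_k$, the coordinate $\sigma_5$ grows equally in columns 2 and 3. So $D_k$ uses one of these columns and $E_k$ uses the other. Exchanging the two columns in this range if necessary, let $D_k$ use column 2.

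Let $P_k$ be the sum of the chips between $B_k$ and $A_k$ in column 2. Let $Q_k$ be the sum of those between $A_{k-1}$ and $B_k$, and put $Q_0=0$. All other items in columns 2 and 3 have only $\sigma$-coordinates. By (4), column 3 therefore gives the same sums.

Between $A_{k-1}$ and $D_k$ the coordinate $\sigma_2$ does not change in column 2. So column 1 has no $\alpha$-item there, $\nu+\nu'$ does not change, and column 2 has no chip there. The same comparison with column 4 shows that column 3 has no chip between $E_k$ and $B_k$, and that no chip lies below $B_0$.

We now compare adjacent columns over two families of ranges.

- *Left window $k$*, for $0\le k\le T$, runs from the top of $D_k$ (from level 0 if $k=0$) to the bottom of $A_k$. By its $\sigma_2$-coordinate, column 1 holds exactly one $\alpha$-item there, possibly with selectors and left rules. Outside the $\sigma$-coordinates, these items sum to $Q_k+P_k$.
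- *Right window $k$*, for $0\le k<T$, runs from the top of $B_k$ to the bottom of $E_{k+1}$. Column 4 holds exactly one $\beta$-item there, possibly with right rules. Outside the $\sigma$-coordinates, these items sum to $P_k+Q_{k+1}$.

By Lemma 5, left window 0 contains $\alpha^\circ$, and no right window contains $\beta^*$. The right windows thus give $\nu(P_k)\le K$ and $\nu(Q_{k+1})\le K$ for $k<T$. Since $\nu(\alpha^*)=3N>2K$, the item $\alpha^*$ lies in left window $T$.

Left window 0 gives $\nu(P_0)=K$ and $\nu'(P_0)=0$. Every right window has $\nu=\nu'=K$, and so do left windows $1,\dots,T-1$. By induction, for $k<T$, the sum $P_k$ comes from $K$ chips of the first kind and no others. Likewise $Q_{k+1}$ comes from $K$ chips of the second kind and no others. So $P_k$ has no $\eta$-part and $Q_{k+1}$ has no $\xi$-part.

Let $X'_k$ be the $\xi$-part of $P_k$, and let $Y_k$ be the $\eta$-part of $Q_k$. Left window 0 has $\lambda=\mu=0$, so it contains no selector or rule, and $X'_0=X_0$. Right rules have equal $\xi$- and $\eta$-parts, so $Y_{k+1}=X'_k$ for $k<T$.

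For $0<k<T$, left window $k$ has $\lambda=0$, so it contains exactly one selector. Its $\eta$- and $\xi$-coordinates then state that $Y_k$ and $X'_k$ satisfy (3). Hence $X'_0,\dots,X'_{T-1}$ is a run of $\tau$ steps. □

**Theorem 1** *With heights and demands in binary, the SPP, the 1CBP and $y$-check are PSPACE-complete for $W=4$ and at most 39 item types. The same holds for every fixed $W>4$ with at most 40 types. Hardness persists when a master solution with all column loads equal to $H$ is supplied.*

**Proof** Membership is Proposition 2. By Lemmas 3 and 6, each of the three problems is feasible on our instance if and only if the machine performs $\tau$ steps. Hardness follows from Lemma 2. For $W>4$, add one item of width $W-4$ and height $H$, intended for the last columns. It occupies every row and leaves capacity 4 to the other items. □

## 4 Items of Small Dimensions

The heights in Theorem 1 are exponentially large. By Proposition 2 this is unavoidable for fixed $W$, unless NP = PSPACE. We now show that small dimensions suffice when $W$ may grow. The idea is to put items of equal height out of phase, so that consecutive rows differ in at most one of them.

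**Definition 4** SUM RECONFIGURATION: *We are given finite sets $V_1,\dots,V_k$ and $S$ of non-negative integers, written in unary. A vector in $V_1\times\dots\times V_k$ is* valid *if the sum of its entries lies in $S$. Given two valid vectors, decide whether the first can be turned into the second by changing one entry at a time, through valid vectors only.*

Cardinal et al. (2020) proved PSPACE-completeness of a related unary problem, in which the sum is fixed and three elements change at once. We need single changes, and obtain them from SLIDING TOKENS. That problem asks whether an independent set $I$ of a graph can be turned into another one, $I'$, by repeatedly replacing a vertex with one of its neighbours while keeping the set independent. It is PSPACE-complete (Hearn and Demaine 2005; see also Bonsma and Cereceda 2009).

**Lemma 7** SUM RECONFIGURATION *is PSPACE-hard.*

**Proof** Let the graph have vertices $1,\dots,g$ and at least one edge. For a vertex set $J$, operation $+j$ inserts $j$ and requires it to be absent. Operation $-j$ deletes $j$ and requires it to be present.

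Build a control graph with a hub and, for each edge $uv$, a separate cycle through the hub. The edges of this cycle carry the following operations, in order:

1. $+j$ followed by $-j$, for each neighbour $j$ of $u$;
2. $-u$ and then $+v$;
3. $+j$ followed by $-j$, for each neighbour $j$ of $v$.

Traversing an edge backwards performs the inverse operation. From an independent set, the cycle can be traversed completely exactly when this performs a legal slide between $u$ and $v$. A partial traversal that returns to the hub has no effect. So $I'$ is reachable if and only if some executable walk from hub to hub turns $I$ into $I'$.

Let $t(J)=\sum_{j\in J}j$ be the *checksum* of $J$. Define a graph $\mathcal G$ whose nodes are the pairs $(c,t)$, where $c$ is a control node and $0\le t\le g^2+g$. Join $(c,t)$ to $(c',t\pm j)$ whenever the control edge from $c$ to $c'$ carries $\pm j$.

A *state* consists of the $g$ bits of a set $J$, an edge $e$ of $\mathcal G$, and a node or edge $a$ of $\mathcal G$. Call it valid if some endpoint $x$ of $e$ has checksum $t(J)$ and $a\in\{x,e\}$. The two endpoints of an edge have different checksums. So the only single changes between valid states are these:

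- if $a$ is a node, $e$ may be replaced by another edge at $a$;
- $a$ may switch between $x$ and $e$;
- if $a=e$, one bit may change so that $t(J)$ becomes the checksum of the other endpoint.

The last change is exactly the operation carried by $e$. So sequences of valid states simulate executable walks, and conversely. The initial state has $J=I$, $a=(\text{hub},t(I))$ and any edge at this node. The final state is defined in the same way from $I'$.

Number the nodes and edges of $\mathcal G$ together from 0 to $R-1$, and note that $R>g^2+g$. Give bit $j$ the value 0 or $j$. Give $a$ its number times $R$, and give $e$ its number times $R^2$. The sum determines $t(J)$, $a$ and $e$, and hence determines validity. The set $S$ of valid sums is computable in polynomial time, and all sums are below $R^3$. □

**Theorem 2** *With demands in binary and $d$ part of the input, the SPP and the 1CBP are PSPACE-complete even if $W$ and all item dimensions are written in unary.*

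**Proof** Membership is Proposition 2. We reduce from SUM RECONFIGURATION. Let $Z$ exceed all possible sums and all elements of $S$, and put
$$m=k+2,\qquad T=(m+1)Z^k,\qquad H_1=mT+m+1,\qquad U=ZH_1,\qquad H=H_1+mU.$$

**The items.** This time the widths are vectors, over unit vectors $e_1,\dots,e_7$. We use the following *labels*:

- $ie_3+ve_7$, for each entry $i$ and each value $v\in V_i$;
- a first *lock* $(k+1)e_3$ and a second *lock* $(k+3)e_3+2Ze_6+Ze_7$;
- a *dummy* $(k+2)e_3$.

The $m$ *initial labels* are the $k$ labels of the first vector, followed by the two locks. The $m$ *final labels* are obtained in the same way from the second vector. Table 3 lists the items. Those in its first three lines are called *long*, and the others *short*.

**Table 3:** The items of small dimensions, with $i=1,\dots,m$ and $s\in S$.

| item | width | height |
|---|---|---|
| ordinary, one type per label | $e_1+e_4+e_5+{}$label | $m$ |
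| start item $i$ | $e_1+e_5+{}$initial label $i$ | $i$ |
| end item $i$ | $e_1+e_4+{}$final label $i$ | $m+1-i$ |
| key $s$ | $e_2+(Z-s)e_7$ | 1 |
| wedges | $ie_4$ and $ie_5$ | 1 |
| fillers | $e_6$ and $e_6+e_7$ | 1 |

The strip has width
$$\mathbf W=me_1+e_2+\Big(\tfrac{k(k+1)}2+2k+4\Big)e_3+me_4+me_5+2Ze_6+2Ze_7 .$$
Vectors are read as digits, with $e_1$ most significant, in a base one larger than the largest coordinate of $\mathbf W$. Thus $W$ and all item dimensions are polynomially bounded.

The demands are as follows:

- each start item, end item and wedge has demand 1;
- each ordinary lock has demand $T$, and the dummy has demand $2U$;
- the ordinary types of each entry have total demand $T+U$, with at least $T$ for each value;
- the keys have total demand $H$, with at least $H_1$ for each key;
- the two fillers have total demand $2ZmU$.

These choices give
$$\sum_j b_jh_jw_j=H\mathbf W\tag{10}$$
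in the first six coordinates. We split the demand between the two fillers so that (10) also holds in the seventh. The packing below shows that such a split exists for every positive instance. If none exists, we output a fixed negative instance.

**From a 1CBP solution to a reconfiguration.** By (10), every row is full. In each row the $e_1$-sum is at most $e_1(\mathbf W)$, since otherwise the row would be too wide. By (10), equality then holds in every row. Repeating this argument for $e_2,\dots,e_7$ shows that every row has vector sum $\mathbf W$.

So each row contains exactly $m$ long items and one key. The long items can therefore be partitioned into $m$ *tracks*, each covering every row once. The row of the wedge $me_4$ contains all the start items, because every other long item has $e_4=1$. Likewise, the row of the wedge $me_5$ contains all the end items. Turning the solution upside down if necessary, let the former row be the lower one.

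Each track has one start item and, above it, one end item. All its other items have height $m$. So between the two special rows, the track of start item $i$ changes item only at levels congruent to $i$ modulo $m$. Hence at most one long item changes at each of these levels, and its replacement has the same $e_3$-coordinate.

Every row in this range thus contains one label for each entry, together with both locks. The second lock exhausts $e_6$, so the row has no filler. Let its values sum to $s$, and let it contain key $s'$. The coordinate $e_7$ gives $s+Z+(Z-s')=2Z$, so $s=s'\in S$. These rows form the required reconfiguration.

**From a reconfiguration to a packing.** We first fill $H_1$ rows, using no fillers or dummies. Track $i$ consists of start item $i$, then $T$ ordinary items, then end item $i$. The tracks are ordered from left to right. Each row contains the key of its current vector. The short items of a row lie together in one *gap*, between two tracks or at one side.

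At each level $y=1,\dots,H_1-1$, only the track $i\equiv y\pmod m$ changes item. An ordinary item can always be repeated in place. If the gap is adjacent to track $i$, we may instead divide their joint width anew, and put the gap on either side of the new item.

In row 1 the gap is at the left side and contains the wedge $me_4$. At levels $1,\dots,m$ the gap crosses tracks $1,\dots,m$. At each crossing, a start item gives way to the ordinary item with the same label, and the wedge shrinks by $e_4$.

Next come $T-1$ periods of $m$ levels. In each period the gap can cross an adjacent track. Alternatively, the value on an adjacent track can change together with the key, which preserves their total width. So one reconfiguration step takes at most $m+1$ periods. A shortest reconfiguration has at most $Z^k-1$ steps, which leaves at least $m$ periods to return the gap to the left side.

At the last $m$ levels the gap crosses all tracks again. The end items begin, and the wedges $e_5,\dots,me_5$ appear in turn. All tracks end at level $H_1$.

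There remain $U$ ordinary items for each entry, $2U$ dummies, $mU$ keys and the fillers. Form $U$ slabs of height $m$. In each slab, place side by side one remaining item for each entry and two dummies. Give each row of the slab one remaining key. If the values in a row sum to $s$ and it has key $s'$, complete it with $2Z$ fillers, of which $Z-s+s'$ are of the wider type. This number lies between 0 and $2Z$. Every row now has sum $\mathbf W$, so the fillers are used in the numbers prescribed by (10). □

## 5 The Slave Problem with Heights One and Two

In Theorem 2 the horizontal positions depend on the reconfiguration, so that reduction does not produce an instance of $y$-check. We give a separate one, again based on phases.

We start from SHORTEST PATH REROUTING. Given two shortest paths $P$ and $P'$ between the same two vertices of a graph, it asks whether $P$ can be turned into $P'$ by changing one vertex at a time, through shortest paths only. This problem is PSPACE-complete (Bonsma 2013).

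**Theorem 3** *With demands in binary and $d$ part of the input, $y$-check is PSPACE-complete even if $W$ is written in unary and every height is 1 or 2.*

**Proof** Membership is Proposition 2. Keep only the vertices and edges that lie on shortest paths between the two endpoints. The vertices fall into layers $0,\dots,m$, with $m\ge1$. From now on, a *path* has one vertex in each layer.

Add two copies $S$ and $E$ of $P$, and one copy $Q$ of $P'$. Join each new vertex to the preceding and following vertices, both on its own copy and on the original path. Replacing copies by their originals maps paths to paths. We write $(X|Y)$ for the path that follows $X$ in even layers and $Y$ in odd layers.

**The items.** Number all vertices $1,\dots,R-1$, and let $W=2Rm$. Each vertex and each edge gives items with a prescribed horizontal interval:

- a vertex $v$ in layer $i$ has the interval $[2Ri-v,\ 2Ri+v]\cap[0,W]$;
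- an edge from $u$ in layer $i$ to $v$ in layer $i+1$ has the interval $[2Ri+u,\ 2R(i+1)-v]$.

Edges have height 1, as do the vertices of $S$ and $E$ in odd layers. All other vertices have height 2.

Let $k=2R^{m+1}+1$. Form a list that contains the eight paths
$$S,\quad (S|P),\quad (P'|Q),\quad Q,\quad (Q|P'),\quad P',\quad (E|P),\quad E.$$
For every original edge, add to the list $2k$ copies of one original path through that edge. Let $H$ be the length of the list.

The demand of a vertex or edge is the number of listed paths through it, divided by its height. These numbers are integers, computable in polynomial time. Every vertex of $S$, $Q$ and $E$ has demand 1, and so does every edge within one of these three copies.

The intervals of a path tile $[0,W]$. So every column has load $H$, and we have an instance of $y$-check. In any solution, every row is full and is therefore a path.

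**From a packing to a rerouting.** A *front* is a choice of one vertex item in each layer, such that the items in consecutive layers share a row. Every front is a path. The items of $S$ form a front, because the edges of $S$ must be packed. The same holds for $Q$ and $E$. Two fronts with no common item have the same vertical order in consecutive layers, and hence in all layers.

In even layers all items end at even levels. The items of $Q$ in layers 0 and 1 share exactly one row, because the edge between them has demand 1. So the item of $Q$ in layer 1 starts at an odd level. Exactly one of the two unit-height items of that layer is therefore below it. Hence $Q$ lies between $S$ and $E$, and by symmetry we may assume that $S$ is the lowest. In odd layers, all items from $S$ up to $Q$ then end at odd levels.

Start from the front $S$. Among the layers that have not reached $Q$, choose one whose current item has the lowest top, say at level $y$. Replace this item by the next one above it in the same layer.

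The current item of an adjacent layer starts below $y$, since it shares a row with the replaced item. It also ends above $y$. If it does not belong to $Q$, this follows from the choice of $y$ and from parity. If it belongs to $Q$, it shares a row with the item of $Q$ in the chosen layer, which lies above $y$. So it shares row $y+1$ with the new item, and we again have a front.

The process ends at $Q$. Replacing copies by originals gives a rerouting from $P$ to $P'$.

**From a rerouting to a packing.** A shortest rerouting has fewer than $R^{m+1}$ steps. By repeating paths, write it as $P=P_1,\dots,P_k=P'$, where $P_j$ and $P_{j+1}$ can differ only in a layer of the same parity as $j$. Use the rows
$$S,\ (S|P),\ P_1,\dots,P_k,\ (P'|Q),\ Q,\ (Q|P'),\ P',\ P_k,\dots,P_1,\ (E|P),\ E.$$
Since $k$ is odd, even layers change only at even levels and odd layers only at odd levels. So these rows can be assembled from items of the prescribed heights.

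Regard paths as unit flows through the layers. The unused items correspond to twice a flow $f$. Here $f$ consists of $k$ copies of the path chosen for each original edge, minus $P_1+\dots+P_k$. This flow is integral and non-negative, so it decomposes into paths. Each of these paths gives a full slab of height 2, and the slabs complete the packing. □

Propositions 1 and 2 and Theorems 1–3 together prove Table 1.

## 6 Consequences for Exact Algorithms

**Corollary 1** *Consider the SPP, the 1CBP or $y$-check with demands in binary, restricted either to (a) $W=4$ and 39 types with binary heights, or to (b) unary $W$ and unary item dimensions.*

1. *Unless NP = PSPACE, no polynomial-time algorithm builds a MILP that is feasible exactly when the instance is.*
2. *Unless $\mathrm P^{\mathrm{NP}}$ = PSPACE, no algorithm solves the problem in polynomial time, even if each call to a MILP solver counts as one step.*

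**Proof** MILP feasibility is in NP, and a MILP can be optimized with polynomially many calls to an NP oracle. The claims follow from Theorems 1–3. □

The second statement covers every Benders' scheme with polynomially many iterations whose master, slave and cut generation are carried out by polynomial-time computation and MILPs of polynomial size. The corollary does not concern models that have a variable for each individual item or for each row, because their size grows with the demands.

The restriction on $W$ in Section 2.2 cannot be dropped either.

**Corollary 2** *With widths and demands in binary, $P|cont|C_{\max}$ is PSPACE-complete for $H=4$ and 39 item types. For such inputs it is PSPACE-hard to approximate the minimum height of $P|cont|C_{\max}$, or of the SPP, within a factor below $5/4$.*

**Proof** Exchanging the axes turns the 1CBP with $W=4$ into $P|cont|C_{\max}$ with $H=4$. Apply this to Theorem 1. Positive instances have a packing of height 4. In negative instances even the relaxation needs height at least 5. □

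## 7 Conclusions

We determined when strip packing with demands written in binary becomes PSPACE-complete in strips of polynomially bounded width. This happens at width four if the heights are binary, and with unary dimensions if the width may grow. The same classification holds for parallel task scheduling and for the slave of the Benders' decomposition, whereas the master always stays in NP. Unless NP = PSPACE, slicing the items vertically therefore gives a strictly easier problem, and no efficiently constructible MILP restores what the slicing removes.

Two questions remain open. We do not know the smallest number of item types for which width four is PSPACE-complete. We also do not know whether the SPP in a strip of fixed width, with a fixed number of types and binary heights, can be solved exactly by one of the usual models when the heights have a simple arithmetic structure, such as forming a divisibility chain.
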